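\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\cO{\mathcal{O}}
\def\sA{\mathsf{A}}
\def\sV{\mathsf{V}}
\def\eps{\varepsilon}

\begin{document}

\title{Random Polyhedral-Set Projection with Active Constraints:\\
A Doubly Exponential Price for Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex optimization over the intersection of $m$ sets in $\R^n$ that can only be sampled at random. A natural method keeps the constraints that determine the current point, adds $M$ sampled constraints, solves this small problem, and discards the constraints it no longer needs. We show that for large $m$ its worst-case number of samples is $2^{2^{\Theta(n)}}m$. The lower bound holds for halfspaces, for every batch size, and for linear objectives as well as Euclidean projection. A method that discards nothing needs only $\cO(m\log n)$ samples. The same construction gives linear programs with $m$ variables and $\cO(\log\log m)$ equations on which the Random-Edge simplex rule makes $m^{\Omega(1)}$ pivots. We also show that $\log\log m$ is the smallest order for which this can happen.
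\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq-prob}
\text{minimize }\ F(x)\qquad\text{subject to }\ x\in\cX=\cap_{i=1}^m\cX_i,
\end{equation}
where $F:\R^n\to\R$ is convex, the sets $\cX_i$ are closed and convex, and $m$ is so large that the constraints are accessed only by sampling. The two main examples are linear programming and the projection problem $F(x)=\|x-\bar x\|^2$, which arises at each step of projected stochastic gradient descent.

Random projection methods replace the projection onto $\cX$ by a projection onto one sampled set (Nedi\'c \cite{Ned11}, Wang and Bertsekas \cite{WB16}). Wang, Chen, Liu and Gu \cite{WCLG15} sample $M$ sets per iteration and compare three ways of using them. Their best scheme projects onto the polyhedron formed by the sampled cuts, and it gains most when two cuts cross at a small angle. Its guarantee still depends on such angles, through a linear regularity constant. The dependence is real, because the polyhedron is rebuilt at each iteration from violated constraints only. For two halfplanes that form a thin wedge, an infeasible point on one boundary line violates only the other halfplane. Repeating the feasibility step from there is alternating projection, even if $M=m$.

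The usual remedy is to carry the active constraints into the next polyhedron and to drop the others. This principle underlies cutting-plane methods that delete constraints (Topkis \cite{Top70}), the dual active-set method (Goldfarb and Idnani \cite{GI83}), and incremental training of support vector machines (Syed et al.\ \cite{SLS99}). It stores at most $n$ constraints, and it terminates without any regularity condition. The question raised in \cite{WCLG15}, how efficiently a polyhedral scheme uses its samples, then has an answer that depends only on $n$, $m$ and $M$.

For a linear program and $M=1$, the method is the Random-Edge simplex rule applied to the dual program, which has $n$ equations and $m$ nonnegative variables. For $n=2$, G\"artner et al.\ \cite{GSTVW03} proved that it takes $\Theta(\log^2m)$ pivots and $\Theta(m)$ time. Milatz \cite{Mil18} proved a lower bound of $\Omega(\log^nm)$ pivots for every fixed $n$; the exact behavior for $n\ge3$ is posed as a problem in \cite{Mil17}. For growing $n$, lower bounds of the form $\exp(n^{\Omega(1)})$ were obtained by Matou\v{s}ek and Szab\'o \cite{MS06} and Hansen and Zwick \cite{HZ16} on abstract cubes, and by Friedmann, Hansen and Zwick \cite{FHZ11} on linear programs. These bounds are all consistent with a cost of $\exp(\mathrm{poly}(n))\,m$ samples and $\exp(\mathrm{poly}(n))\log^nm$ pivots.

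We show that the true cost is one exponential higher. Our results are as follows.
\begin{enumerate}[(i)]
\item For every batch size $M$, there are systems of halfspaces on which the method needs $2^{2^{\Omega(n)}}m$ samples (Theorem~\ref{th-samples}). Table~\ref{tab} shows that this loss is caused by discarding constraints.
\item Random-Edge can need $m^{\Omega(1)}$ pivots on linear programs with only $\cO(\log\log m)$ equations (Theorem~\ref{th-edge}). In this range, a bound of the form $\log^nm$ is only $\exp(\cO((\log\log m)^2))$.
\item The double exponential is the right order. For arbitrary convex sets, $2^{2^{\cO(n)}}m$ samples and $2^{2^{\cO(n)}}\log^nm$ pivots suffice in expectation (Theorem~\ref{th-upper}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline\hline
Constraints stored & Expected number of samples\\ \hline
All sampled constraints & at most $(1+\ln n)\,m$\\
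Those violated when sampled & at most $nm$\\
Those that determine the current point & $2^{2^{\Theta(n)}}m$ in the worst case\\
\hline\hline
\end{tabular}
\caption{Cost of solving \eqref{eq-prob} exactly, for large $m$, when each iterate minimizes $F$ over the stored constraints. The first two rows are elementary; see Section~\ref{sec-disc}.}\label{tab}
\end{table}

Counters with resets and delays are a familiar tool in lower bounds for pivot rules \cite{MS06,FHZ11}. Our construction uses them in a different way: a constant number of extra variables raises the running time to a fixed power greater than one. Its small components fail often, and we control the failures by redundancy at each level, in the spirit of hierarchical fault-tolerant computation \cite{Gac86}.

Section 2 states the algorithm. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 concludes.

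\paragraph{Notations}
We write $x'$ for the transpose of $x$, and $G+h$ for $G\cup\{h\}$. For $G\subset\{1,\dots,m\}$ let $\cX_G=\cap_{i\in G}\cX_i$. We write $V(x)=\{i: x\notin\cX_i\}$ for the set of constraints violated by $x$, and $v(x)=|V(x)|/m$. All constants in $\cO$, $\Omega$ and $\Theta$ below are absolute.

\section{The Random Active-Set Algorithm}

Call an index set $G$ \emph{admissible} if $F$ has a unique minimizer over $\cX_G$, and denote this minimizer by $x(G)$. A \emph{basis} of $G$ is an inclusion-minimal admissible set $A\subset G$ with $x(A)=x(G)$.

\begin{assumption}\label{as}
The set $\cX$ is nonempty, supersets of admissible sets are admissible, and every basis has at most $n$ elements.
\end{assumption}

Given $\cX\ne\emptyset$, the assumption holds for strongly convex $F$ by Helly's theorem. It also holds for a linear program
\begin{equation}\label{eq-lp}
\text{minimize }\ c'x\qquad\text{subject to }\ a_i'x\ge b_i,\quad i=1,\dots,m,
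\end{equation}
whose cost vector is \emph{generic}, meaning that $c$ is not in the span of any $n-1$ of the $a_i$. In that case a basis $A$ consists of $n$ linearly independent constraints with $c$ in the interior of the cone of their normals, and all of them are tight at $x(A)$.

\begin{algorithm}[h]\small
\caption{Random Active-Set Method}\label{alg}
\textbf{Input:} a basis $A_0$, the point $x_0=x(A_0)$, an integer $1\le M\le m$.\\
\For{$k=1,2,\dots$}{
\textbf{(1)} Draw a batch $S_k$ of $M$ independent uniform indices from $\{1,\dots,m\}$\;
\textbf{(2)} If $x_{k-1}\in\cX_{S_k}$, set $x_k=x_{k-1}$ and $A_k=A_{k-1}$\;
\textbf{(3)} Otherwise set $x_k=x(A_{k-1}\cup S_k)$, and let $A_k$ be the lexicographically first basis of $A_{k-1}\cup S_k$\;
}
\end{algorithm}

An iteration that executes step (3) is a \emph{pivot}. By uniqueness of the minimizers, each pivot strictly increases $F(x_k)$. Since $x_k$ solves a relaxation of \eqref{eq-prob}, it is optimal as soon as it is feasible. For halfspaces and $M=1$, the sampling oracle of \cite{WCLG15} suffices to run the algorithm, because the projection onto a violated halfspace identifies that halfspace.

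The dual of \eqref{eq-lp} is
\begin{equation}\label{eq-dual}
\text{maximize }\ b'u\qquad\text{subject to }\ \textstyle\sum_{i=1}^mu_ia_i=c,\quad u\ge0 .
\end{equation}
For generic $c$ it is nondegenerate, and its vertices correspond to the bases $A$. The improving edges at $A$ correspond to the constraints violated by $x(A)$. For $M=1$, the pivots of Algorithm~\ref{alg} are therefore those of \emph{Random-Edge}, the rule that follows a uniformly random improving edge.

\section{Doubly Exponential Lower Bounds}

\subsection{Lower Bounds on Samples and Pivots}

\begin{theo}[Sample Lower Bound]\label{th-samples}
There are constants $c_0>0$ and $n_0$ with the following property. For every $n\ge n_0$, every $M\ge1$, and every $m$ that is sufficiently large in terms of $n$ and $M$, there is a feasible linear program \eqref{eq-lp} with generic cost, and a basis $A_0$, such that
$$\P\Big(x_k\notin\cX\ \text{ for all }\ k\le 2^{2^{c_0n}}\,\frac mM\Big)\ge\frac12 .$$
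The same holds with $c'x$ replaced by $\|x-\bar x\|^2$ for a suitable point $\bar x$.
\end{theo}

\begin{theo}[Pivot Lower Bound]\label{th-edge}
There are constants $c_1,C_1>0$ such that, for every sufficiently large $m$, there is a nondegenerate linear program \eqref{eq-dual} with $m$ variables, $n\le C_1\log\log m$ equations and a bounded feasible set, on which Random-Edge started at a suitable vertex makes at least $m^{c_1}$ pivots with probability at least $1/2$.
\end{theo}

Any such construction faces one obstacle. Every later basis contains a constraint that is violated now. Many of the constraints needed in the distant future are therefore violated in the present, and the algorithm will sample them and may use them as a shortcut.

We give the constraints colors, so that a shortcut requires one constraint of each color. A faster process makes these constraints inactive, and the algorithm forgets them before it has collected all the colors. The protected slow process in turn restarts the fast one many times. Together they run long enough to protect a still slower process, and so on.

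Section~\ref{sec-system} defines this system combinatorially, Section~\ref{sec-time} bounds its running time, and Section~\ref{sec-real} realizes it by halfspaces.

\subsection{A Hierarchy of Counters}\label{sec-system}

Let $L=14$. Let $N_1$ be a sufficiently large absolute constant that is a power of two, let $N_0=N_1^4$, and for $j\ge1$ let $N_{j+1}$ be the power of two in $[N_j^{5/4},2N_j^{5/4})$. The constraints of the system are called \emph{keys}. Each key belongs to one \emph{device}, which is a chain or a counter. A set $G$ of keys gives each device a \emph{reading}, as follows.

\paragraph{Chains.}
A chain has keys $1,\dots,N_0$. Its \emph{position} is the largest $p\ge0$ such that $G$ contains the keys $1,\dots,p$. Its reading is $p$, and it is \emph{finished} if $p=N_0$.

\paragraph{Counters.}
A counter of level $j\ge1$ has keys $(s,\gamma)$, with \emph{block} $s\in\{1,\dots,N_j\}$ and \emph{color} $\gamma\in\{0,\dots,L-1\}$. Blocks $0$ and $N_j+1$ are empty. Let $\mathrm{top}_\gamma$ be the largest $s$ with $(s,\gamma)\in G$, or $0$ if there is none, and let $\beta=\min_\gamma\mathrm{top}_\gamma$. The \emph{position} is
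$$p=\begin{cases}\beta&\text{if $G$ contains all of block $\beta$},\\ \beta-1&\text{otherwise}.\end{cases}$$
The keys in blocks $p$ and $p+1$ are \emph{near}, and those in higher blocks are \emph{far}. The reading is $(p,J)$, where $J$ is the set of near keys in $G$. It is \emph{regular} if $J$ contains block $p$, and \emph{finished} if $p=N_j$. We order readings by position, then with irregular before regular, then by $|J|$, and then arbitrarily. Two facts follow directly from the definition.
\begin{itemize}
\item[(C1)] If the counter is unfinished, then $G$ misses a key of block $p+1$, and there is a color in which $G$ has no far key.
\item[(C2)] If the reading is irregular, then $\beta=p+1$.
\end{itemize}

\paragraph{Machines.}
A machine of level $0$ is a chain. A machine of level $j\ge1$ consists of a first and a second counter of level $j$ and, for each unfinished reading of either counter, a \emph{child} machine of level $j-1$. All devices have disjoint keys. Our system is one machine of level $r\ge1$, called the \emph{root}.

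A set $G$ determines a \emph{path} of devices, starting at the root. In a machine of positive level, read the first counter, and if it is finished, read the second. If both are finished, the machine is \emph{finished} and the path ends. Otherwise, continue in the child that belongs to the unfinished reading. In a chain, read it and end the path. The sequence of readings is the \emph{address} of $G$, and addresses are ordered lexicographically. The \emph{active color} is $p\bmod L$ if the path ends in a chain at position $p$, and $0$ otherwise.

\paragraph{Kept and violated keys.}
We define a set $\sA(G)$ of kept keys and a set $\sV(G)$ of violated keys. Only devices on the path contribute to them.

A chain at position $p$ keeps $1,\dots,p$, and its key $p+1$ is violated if it exists. A counter with reading $(p,J)$ keeps $J$, and its other near keys are violated. For its far keys there are two cases.
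\begin{itemize}
\item The counter is \emph{closed} if it is regular and $G$ has no far key of the active color. It then keeps no far key, and the violated far keys are exactly those of the active color.
\item Otherwise it is \emph{open}. In each color it keeps the highest far key of $G$, if there is one. A far key $(s,\gamma)$ is violated exactly when $s>\mathrm{top}_\gamma$.
\end{itemize}

A \emph{state} is a set of the form $\sA(G)$. Give the counter keys distinct integer labels $\iota(h)$, so that lower levels have larger labels and, within one counter, higher blocks have larger labels. Let $\omega(A)=\sum2^{\iota(h)}$, where the sum is over the far keys in the state $A$. We order states by address and then by $\omega$. This order is total, since a state is determined by its address and its far keys.

\begin{lemma}\label{lem-order}\
\begin{enumerate}[(a)]
\item $\sA(G)\subset G$ and $\sV(G)\cap G=\emptyset$. The set $\sA(G)$ has the same address, kept keys and violated keys as $G$.
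\item If $A<B$ are states, then $B\cap\sV(A)\ne\emptyset$. If their addresses differ, then $B\cap \sV(A)$ contains a key of the first device at which they differ.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first sentence is immediate. A chain keeps its position. A regular counter keeps block $p$ and all its near keys, so by (C1) its reading is unchanged. An irregular counter is open, and by (C2) it keeps the top key of every color, so its reading is also unchanged. Hence the address and the active color are unchanged. A closed counter stays closed. An open counter keeps its highest far keys, so it stays open with the same violated keys.

(b) Suppose the addresses first differ at a device $D$, whose positions in $A$ and $B$ are $p\le p'$. If $D$ is a chain, then $B$ contains the key $p+1$. Let $D$ be a counter, with readings $(p,J)<(p',J')$.
\begin{itemize}
\item If $p'=p$, then $J'\not\subset J$ by the order on readings, so $B$ contains a violated near key.
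\item If $p'=p+1$ and $(p',J')$ is regular, then $B$ contains block $p+1$. By (C1), one key of this block is violated.
\item In all other cases $B$ has a key of each color in a block $\ge p+2$; we use (C2) if $(p',J')$ is irregular. All far keys of some color lie in $\sV(A)$. If $D$ is closed in $A$ this is the active color, and if it is open this is the color given by (C1).
\end{itemize}
Now suppose the addresses agree and $B\cap\sV(A)=\emptyset$. A counter that is closed in $A$ is then closed in $B$. In a counter that is open in $A$, each far key of $B$ is at most as high as a far key of $A$ of the same color. Thus $\omega(B)\le\omega(A)$, a contradiction.
\end{proof}

\subsection{Running Time of the Hierarchy}\label{sec-time}

Give each key an independent Poisson clock. Put
$$\lambda_j=N_j^{-2},\qquad q_j=N_j^{-1}\quad(j\ge1),\qquad q_0=1 .$$
Chain keys ring at rate $1$. In a counter of level $j$, the keys of the last block are \emph{heavy} and ring at rate $q_j$, and the other keys ring at rate $\lambda_j$. The total rate of the counter is at most $2Lq_j$. Every unfinished counter on the path has a violated near key, by (C1). It also has a violated heavy key: a far one if $p\le N_j-2$, and a near one if $p=N_j-1$.

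A \emph{run} starts in the empty state. When a key $h\in\sV(A)$ rings in state $A$, the run steps to a state $A'$ with
\begin{equation}\label{eq-step}
A'\subset A+h,\qquad A'>A .
\end{equation}
The choice of $A'$ may depend on the past and on randomness independent of the clocks. We will need this freedom in Section~\ref{sec-real}.

\begin{lemma}\label{lem-move}
Consider a step \eqref{eq-step}, where $h$ is a key of the device $D$.
\begin{enumerate}[(a)]
\item We have $h\in A'$. If the address changes, it first changes at $D$, and the devices that join the path hold no keys.
\item If $D$ is a chain, its position increases by one. If $h$ is a near key of a counter, the reading of that counter changes.
\item Let $D$ be a regular counter, and suppose that the far keys of $D$ in $A+h$ miss some color. Then $D$ stays regular, its position increases by at most one, and its reading is unchanged if $h$ is far.
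\end{enumerate}
\end{lemma}

\begin{proof}
The only key of $A'$ that can lie in $\sV(A)$ is $h$, so Lemma~\ref{lem-order}(b) gives (a). In (b), the key $h$ is not kept under the old reading, and a chain at position $p$ does not hold the key $p+2$.

In (c), let $p$ be the old position. In $A'$ we have $\beta\le p+1$, and the reading has not decreased. If the new position is $p$, the reading is regular by the order on readings. If it is $p+1$, the reading is regular by (C2). In both cases a larger reading requires a key of block $p$ or $p+1$ that is not in $A$. This is impossible if $h$ is far.
\end{proof}

The next lemma shows that an unfinished machine keeps the active color moving, whatever has happened inside it.

\begin{lemma}\label{lem-live}
Suppose that at some stopping time an unfinished machine of level $j$ is on the path. Let $\tau$ be the further time until it finishes, or leaves the path, or every color has been active. Then, conditionally on the past, $\E[\tau]\le9\cdot2^L/q_j$.
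\end{lemma}

\begin{proof}
First consider a state in which no unfinished chain is on the path. Let $D$ be the last unfinished counter on the path, and let $i$ be its level. We claim that the address changes within expected time $2^L/q_i$. If the heavy keys of $D$ are near, one ring of a violated heavy key suffices. Otherwise they have the largest labels among all far keys on the path. Regard the set of heavy keys held by $D$ as a binary number. While the address is fixed, $\omega$ increases, so this number never decreases. It changes whenever a violated heavy key of $D$ rings, by Lemma~\ref{lem-move}(a). Such rings occur at rate at least $q_i$, and at most $2^L$ of them are needed. This proves the claim.

Divide the time up to $\tau$ into rounds, starting a new round whenever a new chain joins the path. Within expected time $L$, an unfinished chain advances $L$ times, finishes, or leaves the path. In the first case all colors have been active. If the round continues, the claim applies with $i\le j$. A change in the reading of a counter either brings a new chain onto the path or finishes the machine of that counter. So each change of address either ends the round or increases $i$. The conditional expected length of a round is therefore at most
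$$L+\sum_{i=1}^j2^L/q_i\le3\cdot2^L/q_j .$$

Each round after the first starts with a chain at position $0$. In any state, the violated counter keys have total rate at most $\sum_{i\ge1}2Lq_i\le4L/N_1$. With probability at least $1-4L^2/N_1\ge1/2$, the next $L$ steps are thus all advances of this chain, and the round is the last. The expected number of rounds is at most $3$.
\end{proof}

A machine of level $j<r$ leaves the path at rate at least $\lambda_{j+1}$, because the counter above it has a violated near key. It never returns, since addresses increase. To treat the root in the same way, we declare that it leaves the path at an independent exponential time of rate $\lambda_{r+1}$.

\begin{lemma}\label{lem-safe}
Put $\eps_0=N_1^{-2}$ and $\eps_j=N_j^{-2}$ for $j\ge1$. When a machine of level $j$ joins the path, the conditional probability that it finishes before it leaves is at most $\eps_j$.
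\end{lemma}

\begin{proof}
For a chain, the probability is at most $(1+\lambda_1)^{-N_0}\le1/(\lambda_1N_0)=\eps_0$. Let $j\ge1$, assume the lemma for level $j-1$, and write $N=N_j$. Our choice of parameters gives
\begin{equation}\label{eq-par}
\frac{\lambda_j}{\lambda_{j+1}}\le4N^{1/2},\qquad
\frac{q_j}{\lambda_{j+1}}\le4N^{3/2},\qquad
\frac{q_j}{q_{j-1}}\le N^{-1/5},\qquad
\eps_{j-1}\le4N^{-8/5}.
\end{equation}
The second counter joins the path, holding no keys, when the first one finishes. It therefore suffices to show that a counter $D$ of level $j$, from the moment it joins, finishes before its machine leaves with conditional probability at most $1/N$.

Measure time from this moment. Let $\zeta$ be the first time at which the machine leaves or one of the following events occurs.
\begin{itemize}
\item[(E1)] The number of steps caused by near keys of $D$ reaches $N-1$.
\item[(E2)] The current child of $D$ finishes.
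\item[(E3)] A violated key $h$ of $D$ rings, and $A+h$ contains far keys of $D$ of all $L$ colors.
\end{itemize}
Then $\E[\zeta]\le1/\lambda_{j+1}$. By Lemma~\ref{lem-move}(c), before $\zeta$ the counter is regular and has position at most $N-2$. Its violated near keys thus have total rate at most $L\lambda_j$. It can finish only if $\zeta$ is caused by (E1), (E2) or (E3), and we bound these three probabilities.

Comparing rates gives
$$\P(\mathrm{E1})\le\Big(1+\frac{\lambda_{j+1}}{L\lambda_j}\Big)^{-(N-1)}\le\exp(-\Omega(N^{1/2})).$$
The expected number of children that join the path before $\zeta$ is at most $1+L\lambda_j/\lambda_{j+1}$. By induction and \eqref{eq-par},
$$\P(\mathrm{E2})\le(1+4LN^{1/2})\,\eps_{j-1}=\cO(N^{-11/10}).$$

For (E3), consider the rings of all keys of $D$, violated or not. Call a ring before $\zeta$ \emph{crowded} if the next ring occurs no later than $\zeta$, and some color is never active between the two. Strictly between two such rings, the child neither finishes nor leaves. The next ring therefore occurs within the time $\tau$ of Lemma~\ref{lem-live}, applied to the child. So each ring is crowded with conditional probability at most
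$$\pi=2Lq_j\cdot9\cdot2^L/q_{j-1}=\cO(N^{-1/5}).$$
Between consecutive rings, $D$ gains no keys, and by (C1) its far keys miss some color. If that color becomes active, then $D$ is closed and holds no far key until the next ring. Hence (E3) requires $L-1$ consecutive crowded rings. The expected number of rings up to $\zeta$ is at most $2Lq_j/\lambda_{j+1}$, so
$$\P(\mathrm{E3})\le 8LN^{3/2}\,\pi^{L-1}=\cO(N^{3/2-13/5})=\cO(N^{-11/10}).$$
The implied constants do not depend on $j$ or $N_1$. For $N_1$ large, the three bounds sum to at most $1/N$.
\end{proof}

From now on write $N=N_r$. The exponential time of the root has mean at least $N^{5/2}$, so it exceeds $N^{5/2}$ with probability at least $1/e$. It is independent of the run, and Lemma~\ref{lem-safe} gives
\begin{equation}\label{eq-time}
\P(\text{the root finishes by time }N^{5/2})\le eN^{-2}.
\end{equation}
Until the root finishes, steps occur at rate at least $q_r=1/N$. The expected time to finish or to make $N$ steps is thus at most $N^2$. By Markov's inequality and \eqref{eq-time},
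\begin{equation}\label{eq-steps}
\P(\text{the root finishes within $N$ steps})\le eN^{-2}+N^{-1/2}.
\end{equation}
Finally, $\prod_{j=1}^rN_j\le N^5$, so the numbers of keys and of states are both $N^{\cO(1)}$.

\subsection{Proofs of Theorems 1 and 2}\label{sec-real}

Although the system has doubly exponentially many keys, it fits in dimension $\cO(r)$. As in the usual construction of neighborly polytopes, we use squared polynomials to make prescribed constraints tight.

\begin{lemma}\label{lem-embed}
For every $d\ge784r+8N_0+4$ there are vectors $a_h\in\R^d$, one for each key, and $y_A\in\R^d$, one for each state, with the following properties.
\begin{enumerate}[(a)]
\item The number $a_h'y_A$ is zero if $h\in A$, negative if $h\in\sV(A)$, and positive otherwise.
\item $\sum_{h\in B}a_h'y_A<0$ whenever $A<B$.
\item Some $y\in\R^d$ satisfies $a_h'y=1$ for all $h$.
\end{enumerate}
\end{lemma}

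\begin{proof}
Partition the keys into classes. One class consists of all chain keys. Each of the other $2Lr$ classes consists of the keys of one color in all first counters, or in all second counters, of one level. A path reads at most one device of each class. Number the devices of a class $i=1,2,\dots$ in the lexicographic order of the readings that lead to them.

Fix a class, and let $N_*$ be the length of its chains or the number of blocks of its counters. Write a key of the class as $h=(i,s)$, where $1\le s\le N_*$ is its place in the chain or its block. Put $t_h=(N_*+2)i+s$.

For each state $A$ we define a function $f_A$ on the class. If the path of $A$ reads no device of the class, let $f_A=1$. Otherwise it reads a device $i_0$ at some position $p$. There is then an integer $\theta\in[p+1,N_*+1]$ such that the violated keys of the class are
$$\{(i_0,s):\ s\in\{p,p+1\}\ \text{ or }\ s>\theta\}\setminus A .$$
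With $\Delta=(N_*+2)i_0+p-t_h$ and a large parameter $K$, put
\begin{align*}
g_A(h)&=1+K^{3\Delta}-K^{\Delta+3/2}-K^{\,i_0-i+(s-\theta-1/2)/(2N_*+4)},\\
f_A(h)&=g_A(h)\prod_{h'}(t_h-t_{h'})^2,
\end{align*}
where $h'$ ranges over the keys of $A$ in the class. The fraction in the last exponent lies in $(-1/2,1/2)$. If $i<i_0$ then $\Delta\ge2(i_0-i)$, and if $i>i_0$ then $\Delta\le-3$. As $K\to\infty$, we obtain the following limits.
\begin{itemize}
\item If $\Delta\ge1$, then $K^{3\Delta}$ dominates and $g_A(h)\to+\infty$.
\item If $\Delta\in\{0,-1\}$, that is, if $i=i_0$ and $s\in\{p,p+1\}$, then $g_A(h)\to-\infty$.
\item If $\Delta\le-2$, then $g_A(h)\to-\infty$ when $i=i_0$ and $s>\theta$, and $g_A(h)\to1$ otherwise.
\end{itemize}
So for large $K$ the numbers $f_A(h)$ have the signs required in (a).

Let $A<B$, and let $h=(i,s)\in B\setminus A$ lie in a class that is read by $A$. The address of $B$ is at least that of $A$, so $i\ge i_0$. If $i=i_0$, then $s\ge p$. Indeed, a counter keeps no key below its position, and in a chain all keys below $p$ belong to $A$. Thus $\Delta\le0$. It follows that $f_A(h)$ stays bounded above as $K\to\infty$, for every $h\in B$. By Lemma~\ref{lem-order}(b), one of these values tends to $-\infty$. Hence $\sum_{h\in B}f_A(h)<0$ for large $K$. Fix one $K$ that works for all pairs of states.

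A state has at most three keys in a counter class. On that class, every $f_A$ therefore lies in the span of the $28$ functions
$$t_h^l,\qquad t_h^lK^{-3t_h},\qquad t_h^lK^{-t_h},\qquad t_h^lK^{-i+s/(2N_*+4)},\qquad 0\le l\le6 .$$
For the chain class the same holds with $0\le l\le2N_0$. Extend each of these functions by zero outside its class. Let $a_h$ list the values of all of them at $h$, and let $y_A$ list the coefficients of $f_A$. This uses $28\cdot2Lr+8N_0+4$ coordinates, and we pad with zeros. Part (c) holds because the constant function on each class is in the list.
\end{proof}

We next define the objective. The inductive choice of affine pieces is of the kind used in Afriat's theorem \cite{Afr67}. Put $x=(y,z)\in\R^{d+1}$ and $n=d+1$. For each state $B$ let
$$\psi_B(y)=z_B+\kappa_B\sum_{h\in B}a_h'y+\|y-y_B\|_\infty .$$
We choose the constants in the order of the states. First take $z_B$ larger than $z_A$ and $\psi_A(y_B)$ for all $A<B$. Then take $\kappa_B>0$ so large that $\psi_B(y_A)<z_A$ for all $A<B$, which is possible by Lemma~\ref{lem-embed}(b). As a result, $\max_B\psi_B(y_A)=z_A$ for every state $A$.

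Our linear program has two kinds of constraints. The \emph{keys} are the halfspaces $a_h'y\ge0$. The \emph{roofs} are the halfspaces, $2d$ for each state $B$, that express $z\ge\psi_B(y)$. The objective is $c'x=z+\xi'y$. We take $\xi$ such that $c$ is generic, $\|\xi\|_1<1$, and $z_A+\xi'y_A$ is still strictly increasing in $A$.

Call a basis \emph{settled} if its point satisfies all roofs.

\begin{lemma}\label{lem-lp}
The unique minimizer subject to all roofs and a set $G$ of keys is $(y_A,z_A)$, where $A=\sA(G)$. The keys of a settled basis form a state $A$, and the point of that basis is $(y_A,z_A)$.
\end{lemma}

\begin{proof}
The point $(y_A,z_A)$ is feasible, since $G\cap\sV(A)=\emptyset$. Since $A\subset G$, every feasible point satisfies $z\ge z_A+\|y-y_A\|_\infty$. As $\|\xi\|_1<1$, this proves the first claim.

Let $G$ be the set of keys in a settled basis. Adding all roofs does not change the minimizer, so its point is $(y_A,z_A)$ with $A=\sA(G)\subset G$. All constraints of a basis are tight at its point, so $G\subset A$ by Lemma~\ref{lem-embed}(a).
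\end{proof}

In particular, the program is feasible. We take for $A_0$ a basis of the set of all roofs.

Let $\Lambda$ be the total rate of the keys, and give each roof a rate $U$, to be chosen as an integer multiple of $\Lambda$. All rates are then integer multiples of $\lambda_r$. Replace each constraint of rate $w$ by $w/\lambda_r$ copies of rate $\lambda_r$. The sequence of rings is now a sequence of independent uniform samples, and we run Algorithm~\ref{alg} on it with $M=1$.

We compare the algorithm with an \emph{ideal process}, which ignores keys while its basis is unsettled. In a settled basis with state $A$, the violated constraints are the copies of the keys in $\sV(A)$. After such a key $h$ enters, only roofs enter until the basis is settled again. Its keys then form a state $A'\subset A+h$, and $A'>A$ because the objective has increased. Therefore, if we delete the time spent in unsettled bases, the ideal process is a run in the sense of \eqref{eq-step}.

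At an unsettled basis, some roof is violated. The probability that a key enters first, so that the two processes separate, is thus at most $\Lambda/U$ for each basis visited.

\begin{proof}[Proof of Theorem~\ref{th-samples}]
Given a large $n$, take $d=n-1$ and the largest $r$ allowed by Lemma~\ref{lem-embed}. Then $N\ge N_1^{(5/4)^{r-1}}$, so $N^{1/2}/2\ge2^{2^{c_0n}}$ for some constant $c_0>0$.

Let $Q$ be the number of distinct points $x(G)$. This number does not depend on the numbers of copies, and it bounds the number of bases visited. Take $U=10Q\Lambda$. Then the two processes agree forever with probability at least $9/10$. Let $m_0$ be the number of constraints so far. Pad to $m$ constraints with translates of one halfspace, placed so far away that all the points $x(G)$ satisfy them strictly. Give each of these the rate $\lambda_r$ as well.

By \eqref{eq-time}, with probability at least $9/10-eN^{-2}$, every iterate up to time $N^{5/2}$ violates a roof or a key. The number of samples by that time is Poisson with mean $mN^{1/2}$. It is at least $mN^{1/2}/2$ with probability $1-o(1)$ as $m\to\infty$. This proves the theorem for $M=1$.

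For general $M$, group the same samples into batches. The probability that one of the first $mN^{1/2}/(2M)$ batches contains two samples from the original $m_0$ constraints is at most $N^{1/2}Mm_0^2/m=o(1)$. Outside this event, batching does not change the sequence of bases.

Finally let $\bar x=-Rc$. A point $x\in\cX_G$ minimizes $c'x$ over $\cX_G$ exactly when $c$ lies in the cone of the normals of $G$ that are tight at $x$. It is the projection of $\bar x$ exactly when $c+x/R$ lies in that cone. The generic vector $c$ is on the boundary of none of the finitely many cones generated by normals. For large $R$, the two conditions therefore agree at all the finitely many points $x(G)$, and both objectives give the same sequence of bases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-edge}]
Now take the smallest allowed $d$, and $U=10N\Lambda$. The number of constraints, counting copies, is at most $N^C$ for an absolute constant $C$. Given $m$, choose the largest $r$ with $N_r^C\le m$, and pad to $m$ constraints as before. Then $N\ge m^{c_1}$ for a constant $c_1>0$, and $n=\cO(\log\log m)$.

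Perturb all right-hand sides by small generic amounts, so that $b'u$ is not constant on any edge of \eqref{eq-dual}. This does not change the family of bases. Write $x^0(B)$ for the unperturbed point of a basis $B$. For a small enough perturbation, every constraint violated at $x^0(B)$ is also violated after the perturbation, for every $B$. Consequently, if $h$ enters $B$ and produces $B'$, then $x^0(B')$ satisfies all unperturbed constraints of $B+h$. It is thus their unperturbed minimizer.

It follows that the additional pivots caused by the perturbation leave $x^0$ unchanged. Define settled bases in terms of $x^0$. By Lemma~\ref{lem-lp}, the additional pivots do not change the state of a settled basis, so the ideal process again yields a run. By \eqref{eq-steps}, it makes at least $N$ pivots with probability at least $9/10$. It agrees with Random-Edge during the first $N$ pivots with probability at least $1-N\Lambda/U=9/10$.

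It remains to check boundedness. Take $y$ from Lemma~\ref{lem-embed}(c) and $z$ large. Then $(y,z)$ has positive inner product with every normal, so the feasible set of \eqref{eq-dual} is bounded.
\end{proof}

\section{Convergence Rate Analysis}

\subsection{Upper Bounds on Samples and Pivots}

We return to arbitrary convex sets and show that a double exponential also suffices. Let $\tau_\delta$ be the first $k$ with $v(x_k)\le\delta$, and put $\Gamma_n=4\cdot40^{n9^n}$.

\begin{theo}[Upper Bounds]\label{th-upper}
Let Assumption~\ref{as} hold, and start Algorithm~\ref{alg} from any basis.
\begin{enumerate}[(a)]
\item For $0<\delta\le1/M$ we have $\E[\tau_\delta]\le\Gamma_n/(M\delta)$. In particular, problem \eqref{eq-prob} is solved exactly after at most $2\Gamma_nm$ samples in expectation.
\item The expected number of pivots is at most $\big(5n\Gamma_n\log_2(2m/M)\big)^n$.
\end{enumerate}
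\end{theo}

The proof of (a) rests on a dichotomy. If many constraints of the basis are old, the process behaves like one of lower dimension. Otherwise the iterate is one of a few points generated by recent samples, and a monotone process cannot visit such points often.

\subsection{Proof of Theorem 3}

Fix $\delta>0$, an index set $T$, and integers $\ell_1\le\dots\le\ell_j$ with $\rho_i:=M\ell_i\delta\ge2$. A \emph{window} is a sequence of $\ell_j$ consecutive batches. Let $W_i$ denote its last $\ell_i$ batches, with $W_0=\emptyset$.

A point $x$ is a \emph{candidate} of the window if $v(x)\le2\delta$ and $x=x(T\cup J)$, where the elements of $J$ can be assigned distinct indices $i\in\{1,\dots,j\}$ so that each occurs in its $W_i$. Let $\nu(x)$ be the probability that $x$ is a candidate. Call a time $t\ge\ell_j$ \emph{fresh} if $x_t\ne x_{t-\ell_j}$ and $x_t$ is a candidate of the window that ends at $t$.

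\begin{lemma}\label{lem-fresh}
We have $\bar\nu:=\sum_x\nu(x)\le e^{4j}\rho_1\cdots\rho_j$. The expected number of fresh times $t\le k$ is at most $2\sqrt{\bar\nu k\ell_j}$.
\end{lemma}

\begin{proof}
The first bound uses the thinning argument of Clarkson and Shor \cite{CS89}. Retain each sample of $W_i\setminus W_{i-1}$ independently with probability $1/\rho_i$, and let $W'$ be the retained set.

Fix $x$ with $\nu(x)>0$, and let $Z_i$ be the number of samples in $W_i\setminus W_{i-1}$ that $x$ violates. A violated sample cannot belong to $J$. Whether $x$ is a candidate without using a given sample is independent of that sample. Hence
$$\E[Z_i\mid x\text{ is a candidate}]\le2\rho_i .$$
If $J$ is retained and no violated sample is retained, then $x(T\cup W')=x$. Given the window, this has probability at least $(\rho_1\cdots\rho_j)^{-1}\exp(-2\sum_iZ_i/\rho_i)$. By Jensen's inequality,
$$\P\big(x(T\cup W')=x\big)\ge\nu(x)\,e^{-4j}/(\rho_1\cdots\rho_j).$$
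Summing over $x$ gives the first bound.

For the second, fix a residue class of $t$ modulo $\ell_j$. It contains at most $k/\ell_j$ times in $[\ell_j,k]$, and their windows are disjoint. Write $\nu(f,f']$ for the sum of $\nu(x)$ over the points with $f<F(x)\le f'$, and put $D_t=\nu(F(x_{t-\ell_j}),F(x_t)]$. By monotonicity, the $D_t$ in the class sum to at most $\bar\nu$. For any $\alpha>0$, at most $\bar\nu/\alpha$ of them exceed $\alpha$.

If $t$ is fresh and $D_t\le\alpha$, then the window has a candidate in the set
$$\{x:\ F(x)>F(x_{t-\ell_j}),\ \ \nu(F(x_{t-\ell_j}),F(x)]\le\alpha\}.$$
This set is determined before the window begins and has $\nu$-mass at most $\alpha$. So the event has probability at most $\alpha$. The expected number of fresh times in the class is thus at most $\bar\nu/\alpha+\alpha k/\ell_j$. Optimize $\alpha$ and sum over the $\ell_j$ classes.
\end{proof}

Let $H_t$ be the event $\delta<v(x_t)\le2\delta$. For $0\le j\le n$ define
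$$u_j(k)=\max\ \frac1k\sum_{t=1}^k\P\big(H_t,\ T\subset A_0\cap\dots\cap A_t\big).$$
The maximum is over all initial bases $A_0$ and all $T\subset A_0$ with $|T|\ge n-j$, and it is zero if there are none.

\begin{lemma}\label{lem-occ}
If $0<\eps\le40^{-n}$ and $Mk\delta\ge\eps^{-9^j}$, then $u_j(k)\le\eps$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$, the set $T$ survives only if there is no pivot. Hence $u_0(k)\le k^{-1}\sum_{t\ge1}e^{-M\delta t}\le1/(Mk\delta)\le\eps$.

Let $j\ge1$. The sampling lemma \cite{GW01} gives $\E[v(x_t)]\le n/(M+1)$ for $t\ge1$. To see this, add one extra sample to $S_t$. It is violated by $x_t$ only if deleting it changes the minimizer over $A_{t-1}$ and all $M+1$ samples. At most $n$ of these exchangeable samples have that property. So if $M\delta\ge\eps^{-2}$, Markov's inequality gives $u_j(k)\le n\eps^2\le\eps$.

Otherwise put $\ell_i=\lceil\eps^{-2\cdot9^{i-1}}/(M\delta)\rceil$ for $1\le i\le j$. Then
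$$\eps^{-2\cdot9^{i-1}}\le\rho_i\le2\eps^{-2\cdot9^{i-1}},\qquad u_{i-1}(\ell_i)\le\eps^2,\qquad\ell_j\le\eps^2k,$$
where the middle bound is the induction hypothesis with $\eps^2$ in place of $\eps$. The times $t<\ell_j$ contribute at most $\eps^2$ to $u_j(k)$. For $t\ge\ell_j$ put $P_i=A_{t-\ell_i}\cap\dots\cap A_t$. We split the event $\{H_t,\ T\subset A_0\cap\dots\cap A_t\}$ into three cases.

\emph{Case 1: $x_t=x_{t-\ell_j}$.} A point with $v>\delta$ has then survived $\ell_j$ batches. This has probability at most $e^{-\rho_j}\le\eps^2$.

\emph{Case 2: $|P_i|\ge n-i+1$ for some $i$.} Fix $i$. Let $E(s,l)$ be the event that $H_{s+l}$ holds and some subset of $A_s$ of size $n-i+1$ survives until time $s+l$. The event under consideration implies $E(t-l,l)$ for every $1\le l\le\ell_i$. Average over $l$ and sum over $t$. By the Markov property and a union bound over subsets, the contribution to $u_j(k)$ is at most
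$$\frac1k\sum_{s=0}^{k-1}\frac1{\ell_i}\sum_{l=1}^{\ell_i}\P(E(s,l))\le2^nu_{i-1}(\ell_i)\le2^n\eps^2 .$$

\emph{Case 3: neither of the above.} For each $i$, at most $j-i$ elements of $J=A_t\setminus T$ lie in $P_i$. Every other element of $J$ occurs in $W_i$. Order $J$ by the time of last entry into the basis, and note that $|J|\le j$. The $l$-th oldest element occurs in $W_{j-l+1}$, so $t$ is fresh. We have
$$9^j-2\cdot9^{j-1}-2\sum_{i=1}^j9^{i-1}\ge4 .$$
By Lemma~\ref{lem-fresh}, the contribution is therefore at most
$$2\sqrt{\bar\nu\rho_j/(Mk\delta)}\le2\sqrt{e^{4j}2^{j+1}\eps^4}\le3\cdot11^n\eps^2 .$$

In total, $u_j(k)\le(2+n2^n+3\cdot11^n)\eps^2\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-upper}]
(a) Let $k=\lceil40^{n9^n}/(M\delta)\rceil$. For each $s\ge0$, apply Lemma~\ref{lem-occ} with $j=n$, with $2^s\delta$ in place of $\delta$, and with $\eps=40^{-n}2^{-s/9^n}$. This gives
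$$\P(\tau_\delta>k)\le\frac1k\sum_{t=1}^k\P(v(x_t)>\delta)\le\frac{40^{-n}}{1-2^{-1/9^n}}\le2\Big(\frac9{40}\Big)^n\le\frac12 .$$
The bound holds from every basis, so $\E[\tau_\delta]\le2k\le\Gamma_n/(M\delta)$. For the last claim take $\delta=1/(2m)$.

(b) We use dyadic milestones, as in the case $n=2$ \cite{GSTVW03,Mil17}. Let $Q_j$ be the largest expected number of pivots $t$ with $T\subset A_0\cap\dots\cap A_{t-1}$, over all $A_0$ and all $T\subset A_0$ with $|T|\ge n-j$. We call such pivots \emph{counted}. Clearly $Q_0\le1$.

Put $\delta_i=2^{-i}/M$, $\sigma_i=\tau_{\delta_i}$ and $I=\lfloor\log_2(2m/M)\rfloor$. Since $\delta_I<1/m$, there is no pivot after $\sigma_I$. By (a), the expected number of pivots up to $\sigma_0$ is at most $\Gamma_n$.

Consider a phase $(\sigma_i,\sigma_{i+1}]$, and let $V=V(x_{\sigma_i})$. Call an iteration of the phase a \emph{hit} if its batch meets $V$. By (a), the expected number of hits is at most $M\delta_i\cdot\Gamma_n/(M\delta_{i+1})=2\Gamma_n$. The first pivot of the phase is a hit. Every basis after that pivot meets $V$, because its value exceeds $F(x_{\sigma_i})$.

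Let $t$ be a counted pivot that is not a hit, and let $s<t$ be the last hit before it. Any $h\in A_{t-1}\cap V$ belongs to all of $A_s,\dots,A_{t-1}$. Moreover $h\notin T$, since $T\subset A_{\sigma_i}$. So $t$ is counted by the process restarted at time $s$ with the set $T+h$, for one of at most $n$ choices of $h\in A_s$. The strong Markov property gives
$$Q_j\le\Gamma_n+2\Gamma_nI\,(1+nQ_{j-1})\le5n\Gamma_nI\max\{1,Q_{j-1}\}.$$
Hence $Q_n\le(5n\Gamma_nI)^n$.
\end{proof}

\subsection{Summary and Discussions}\label{sec-disc}

Theorems~\ref{th-samples} and \ref{th-upper}(a) give the last row of Table~\ref{tab}. For the first two rows, fix a basis of the whole problem. If all samples are stored, it is enough to see its at most $n$ members, which takes at most $(1+\ln n)m$ samples in expectation. If only violated samples are stored, every infeasible iterate violates a member that is not yet stored. A new member is then stored with probability at least $1/m$ per sample.

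For Random-Edge, Theorem~\ref{th-upper}(b) gives $m^{o(1)}$ expected pivots whenever $n\le c_2\log\log m$, for a small constant $c_2>0$. Theorem~\ref{th-edge} gives $m^{\Omega(1)}$ pivots for some $n\le C_1\log\log m$. The change from subpolynomial to polynomial behavior thus occurs at $n=\Theta(\log\log m)$. For fixed $n$, the upper bound has the order of the lower bound in \cite{Mil18}. Theorem~\ref{th-edge} shows that, in any bound $C(n)\log^nm$ valid for all $m$, a nondecreasing factor $C(n)$ must be doubly exponential.

Our results have two limitations. First, they determine the order of the top exponent but not its constant. The threshold $n_0$ and the coefficients of the hard instances are very large, so the theorems do not predict behavior on typical data. Second, they concern the scheme that carries its basis forward, in the worst case and for large $m$. They show that no fixed batch size removes the double exponential. They do not decide when the memoryless scheme of \cite{WCLG15} achieves the superlinear gain in $M$ that was observed there.

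\section{Conclusion}

Carrying the active constraints from one random polyhedron to the next removes all dependence on the angles between the constraints. In exchange, the worst-case number of samples becomes $2^{2^{\Theta(n)}}m$. The same mechanism makes Random-Edge take polynomially many pivots with only $\cO(\log\log m)$ equations.

The constraints that Algorithm~\ref{alg} discards on our instances are the ones that would have taken it to the solution. Methods that remember past violations, such as Clarkson's \cite{Cla95}, avoid this loss. It remains open whether Random-Edge can need $m^{\Omega(n)}$ pivots once $n$ exceeds a constant multiple of $\log\log m$.

\end{document}
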